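# Replacing Skills in Lifelong Reinforcement Learning Without Losing Generalisation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how quickly an agent that relies on logical composition can exchange one skill library for another while remaining able to compose every task. The agent has $k$ memory slots and $n$ goals. In each round it names a successor for every slot, and the slots are overwritten in an order that it does not control. Writing $\sigma=k+1-\log_2 n$, we prove that
$$\Theta\!\left(\frac{k}{\sigma\log(2k/\sigma)}\right)$$
rounds are necessary and sufficient, for all $2\le n\le 2^k$. A library of minimum size therefore takes $\Theta(\log n/\log\log n)$ rounds to replace, compared with $O(1)$ when the order is known and $O(\log n)$ by classical one-slot-at-a-time methods. The lower bound comes from a count of cube packings that is tight at every density. This extends Matoušek's count of unique sink orientations, which is the case $n=2^k$.

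## 1 Introduction

A lifelong reinforcement learning (RL) agent stores skills so that it can reuse them. Its memory is finite and the tasks it meets change over time, so the skills it acquired first need not be the ones it wants to keep. It must then revise its library while the library is in use.

Nangue Tasse et al. (2022) show that an agent with Boolean composition can generalise over all tasks on $n$ goals using between $\lceil\log n\rceil$ and $n$ skills. They also remark, after their Theorem 2, that a newly learned skill may take the place of any stored one. This fails in general: in their own domain, one such exchange reduces the number of composable tasks from 32768 to 512 (Section 4). The question it leaves is this: *how long does it take to move from one library to another without ever losing the ability to compose a task?*

In this work, we answer the question up to constant factors for every number of goals and every memory size. We count rounds of concurrent replacement, in which the agent cannot predict which slot will be overwritten first. We give a construction that moves between any two libraries, and a counting argument showing that no construction is faster, even for a typical target.

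Two consequences follow. With no spare memory, concurrency saves a factor of order $\log\log n$ and no more. A constant number of rounds is possible exactly when a constant fraction of the memory is spare.

## 2 Background

We use the goal-based tasks of Nangue Tasse et al. (2022). All tasks share an environment and a finite goal set $\mathcal G$, with $n=|\mathcal G|\ge2$. A task is identified with the vector $T\in\{0,1\}^{\mathcal G}$ marking its desirable goals. Its *skill* is the optimal extended value function $\bar Q^*_T(s,g,a)$. Logarithms and entropies are in base 2, and all implied constants are absolute.

### 2.1 Logical composition

Let $\bar Q^*_{MAX}\ge\bar Q^*_{MIN}$ be the skills of the all-ones and all-zeros tasks. The slice $\bar Q^*_T(\cdot,g,\cdot)$ equals that of $\bar Q^*_{MAX}$ if $T(g)=1$, and that of $\bar Q^*_{MIN}$ otherwise. Hence $T\mapsto\bar Q^*_T$ is a Boolean homomorphism when skills are combined by
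$$\vee=\max,\qquad \wedge=\min,\qquad \neg\bar Q=\bar Q_{MAX}+\bar Q_{MIN}-\bar Q$$
(Nangue Tasse et al., 2020; 2022). We consider agents that use their skills only through these operators.

**Definition 1.** A *library* with $k$ slots is a tuple of tasks $\mathcal T=(T_1,\dots,T_k)$, stored with their skills. The *label* of a goal $g$ is $\mathcal T(g)=(T_1(g),\dots,T_k(g))\in\mathbb F_2^k$. The library is *complete* if every task is a Boolean expression in $T_1,\dots,T_k$.

A library is complete exactly when its labels are distinct. Distinct labels let us write any task as a sum of products, while no expression separates two goals with the same label. We call $\rho=k-\log n$ the number of *spare slots*, and set $\sigma=\rho+1\in[1,k]$.

## 3 Lifelong replacement through composition

### 3.1 The skill replacement problem

Suppose that each slot is maintained by its own process, and that the processes finish at unpredictable times. The agent can impose an order only by waiting for all outstanding work to finish. We count these waits.

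**Definition 2.** Given a complete library and a complete target library, both with $k$ slots, the *skill replacement problem* repeats the following *round* until the target is installed:

1. The agent names a successor $T_i'$ for each slot $i$, possibly with $T_i'=T_i$.
2. The slots are overwritten one by one, in an order unknown to the agent.

A round $(\mathcal T,\mathcal T')$ is *safe* if the library is complete at every moment, in every order. We write $R(n,k)$ for the least number of safe rounds that suffices for every initial library and target.

### 3.2 Safe rounds

Safety has a simple description. It also means that no new experience is needed, since each successor can be composed from whichever skills are installed when its turn comes.

**Proposition 1.**

(i) A round is safe if and only if, for all goals $g\ne h$, some slot $i$ has both $T_i(g)\ne T_i(h)$ and $T_i'(g)\ne T_i'(h)$.

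(ii) Suppose that the initial skills and $\bar Q_{MAX},\bar Q_{MIN}$ have sup-norm error at most $\epsilon$, and that successors are obtained by composition. At every moment of any sequence of safe rounds, the agent can compose the skill of every task with error at most $3\epsilon$.

The difficulty of the problem comes entirely from the unknown order.

**Proposition 2.** If the order of each round is announced before replacement begins, then any complete target can be reached in eight rounds, with the library complete throughout.

### 3.3 Transfer between libraries

A classical routing theorem reaches any target in $2k-1$ rounds that each change one slot (Lemma 1). Changing several slots at once is much more constrained, because a round can pass through any of $2^k$ mixtures of old and new skills. It nevertheless helps, even when every label is in use.

**Theorem 1.** For all $2\le n\le2^k$,
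$$R(n,k)=O\!\left(\frac{k}{\sigma\log(2k/\sigma)}\right).$$

The construction lets each goal flip $O(\sigma)$ bits of its label at a time. The *positions* of those bits carry $\Theta(\sigma\log(2k/\sigma))$ bits of information. A linear map turns this information into the desired change of label, after which the flips are undone. In particular, when spare slots are few, each is worth about $\log k$ bits of progress per goal per round.

### 3.4 How much one round can change

Let $P(n,k)$ be the number of safe rounds $(\mathcal T,\mathcal T')$, counted up to renaming the goals.

**Theorem 2.** For all $2\le n\le 2^k$:

(i) $\log P(n,k)=\Theta\big(n\,\sigma\log(2k/\sigma)\big)$.

(ii) From every complete library, at least half of all complete targets require $\Omega\big(k/(\sigma\log(2k/\sigma))\big)$ safe rounds.

Consequently,
$$R(n,k)=\Theta\!\left(\frac{k}{\sigma\log(2k/\sigma)}\right).$$

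Part (ii) holds for every starting point, so a careful choice of base tasks cannot make later revision cheap. Nor is the cost mainly due to adversarial orders.

**Proposition 3.** Let $k=\lceil\log n\rceil\ge2$. Suppose that each round uses a uniformly random order, and that the agent need only stay complete throughout with probability $1/2$. From every complete library, at least half of all complete targets still require $\Omega(k/\log^2k)$ rounds.

## 4 Examples

The PickUpObj domain of Nangue Tasse et al. (2022) has 15 goals, whose labels under the base tasks $T_a,T_b,T_c,T_d$ are the nonzero vectors of $\mathbb F_2^4$. Their first test task is $T_a\wedge T_b\wedge T_c\wedge T_d$. Suppose that it replaces one of the base tasks. The other three divide the goals into eight classes, and the new task splits only one of these. Just $2^9$ of the $2^{15}$ tasks remain composable.

Completeness at both ends of a round is also insufficient. Exchanging the contents of the first two slots passes through a library that holds the same task twice. The exchange can instead be made in three safe rounds, through $(T_a\oplus T_b,T_b)$ and $(T_a\oplus T_b,T_a)$.

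By contrast, the library $(T_a\oplus T_b,\;T_b\oplus T_c,\;T_c\oplus T_d,\;T_d)$ is one safe round away. The last slot that separates two goals before this round still separates them after it.

## 5 Related work

Terrés-Caballero & van Hoof (2026) observe that two extended value functions suffice for an agent that may select value slices goal by goal. Our results concern agents that, like the SOPGOL algorithm of Nangue Tasse et al. (2022), compose whole skills through Boolean expressions. We know of no earlier study of replacing such a library.

The closest algorithmic results concern rearrangeable networks (Beneš, 1965) and memoryless computation (Burckel et al., 2014; Gadouleau & Riis, 2015). They compute any permutation of $k$ registers by $2k-1$ single-register updates in a chosen order. Counting rounds whose internal order is uncontrolled is standard in the study of consistent network updates (Ludwig et al., 2015).

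When $n=2^k$, Proposition 1(i) is the condition of Szabó & Welzl (2001) for a map to be the outmap of a unique sink orientation. Matoušek (2006) proved that there are $2^{\Theta(2^k\log k)}$ such orientations, which gives Theorem 2(i) in this case. Our proof does not use his result and covers every $n\le2^k$. The shears and flips below are instances of the constructions of Schurr & Szabó (2004), and our boxes are a form of Schurr's (2004) correspondence with cube tilings.

We also borrow routing through an intermediate point from Valiant & Brebner (1981), and the use of conditioning to remove correlations from Montanari (2008) and Raghavendra & Tan (2012).

## 6 Conclusion

We determined, up to constant factors, how the time needed to replace a skill library depends on the memory available. Replacement is always possible without losing a task or accumulating value error. The results are asymptotic, and our constants are too large to give savings in small domains. The lower bounds assume that successors are fixed at the start of each round. We leave open how much an agent gains by revising them as the order is revealed.

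## References

V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

S. Burckel, E. Gioan, and E. Thomé. Computation with no memory, and rearrangeable multicast networks. *Discrete Mathematics and Theoretical Computer Science*, 16(1), 2014.

M. Gadouleau and S. Riis. Memoryless computation: new results, constructions, and extensions. *Theoretical Computer Science*, 562, 2015.

P. E. Haxell. A note on vertex list colouring. *Combinatorics, Probability and Computing*, 10, 2001.

A. Ludwig, J. Marcinkowski, and S. Schmid. Scheduling loop-free network updates: It's good to relax! In *PODC*, 2015.

J. Matoušek. The number of unique-sink orientations of the hypercube. *Combinatorica*, 26, 2006.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

G. Nangue Tasse, S. James, and B. Rosman. A Boolean task algebra for reinforcement learning. In *NeurIPS*, 2020.

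G. Nangue Tasse, S. James, and B. Rosman. Generalisation in lifelong reinforcement learning through logical composition. In *ICLR*, 2022.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

I. Schurr. *Unique Sink Orientations of Cubes*. PhD thesis, ETH Zürich, 2004.

I. Schurr and T. Szabó. Finding the sink takes some time. *Discrete & Computational Geometry*, 31, 2004.

T. Szabó and E. Welzl. Unique sink orientations of cubes. In *FOCS*, 2001.

E. Terrés-Caballero and H. van Hoof. A goal-set characterization of task composition in the Boolean task algebra. arXiv:2606.04053, 2026.

L. G. Valiant and G. J. Brebner. Universal schemes for parallel communication. In *STOC*, 1981.

## A Proofs of theoretical results

### A.1 Proof of Proposition 1

**(i):** Such a slot separates $g$ and $h$ throughout the round. If there is none, overwrite first the slots that separate them in $\mathcal T$. The two goals then have the same label.

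**(ii):** Fix $(s,g,a)$. Negation is an order-reversing involution of $\mathbb R$ that exchanges the two stored bounds, so De Morgan's laws hold exactly. Any nested composition therefore equals a combination, by $\min$ and $\max$, of the initial skills, their negations and the bounds. Each of these has error at most $3\epsilon$, and $\min$ and $\max$ do not increase the largest error. With exact inputs, the same expression gives the exact skill. ∎

### A.2 Proofs for Proposition 2

Call a permutation $\pi$ of $\mathbb F_2^k$ *safe* if any two distinct points differ in some coordinate in which their images also differ. Then $(\mathcal T,\pi\circ\mathcal T)$ is a safe round for every complete $\mathcal T$. The *cost* of a permutation is the least number of safe permutations whose product it is. A permutation and its inverse have the same cost. A *face* is a subset of $\mathbb F_2^k$ obtained by fixing some coordinates.

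**Lemma 1** (see Beneš, 1965). Every permutation of a finite product $X_1\times\dots\times X_m$ is a product of $2m-1$ permutations that each change only one coordinate, in the order $1,\dots,m,\dots,1$.

*Proof.* For each point, draw an edge from its last $m-1$ coordinates to those of its image. The resulting bipartite multigraph is $|X_1|$-regular, so by König's theorem its edges can be properly coloured by $X_1$. First write each point's colour into coordinate 1. Then apply induction within each colour. Finally, write the required value into coordinate 1. ∎

**Lemma 2.** The following permutations are safe:

(a) *Shears*, which add to some coordinates an arbitrary function of the others.

(b) *Flips*, which take a family of disjoint faces, send each point of each face to its antipode in that face, and fix all other points.

Moreover, permutations of the coordinates cost at most 6, and affine bijections cost at most 9.

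*Proof.* Under a shear, two points either differ in a controlling coordinate, which is unchanged, or keep their difference.

For a flip, regard the uncovered points as faces of dimension zero. Points in the same face keep their difference. Two disjoint faces fix some coordinate to opposite values, and neither changes that coordinate.

A permutation of the coordinates is a product of two involutions, and each involution is performed by the three shears of an exclusive-or swap. Every invertible matrix over $\mathbb F_2$ is the product of a permutation matrix and two unitriangular matrices. A unitriangular map is safe because it preserves the first, or the last, coordinate in which two points differ. Translations are shears. ∎

Note that a permutation changing only one coordinate is a shear. Lemma 1 thus gives $R(n,k)\le2k-1$.

*Proof of Proposition 2.* Let $\pi$ be a permutation of $\mathbb F_2^k$ taking the initial labels to the target labels. Let $\Lambda$ be the permutation of coordinates that takes the reverse of the first round's order to the eighth round's order. By Lemma 1, $\Lambda^{-1}\pi=\pi_2\pi_1$, where $\pi_1$ changes the coordinates bijectively one at a time in the first round's order, and $\pi_2$ does so in reverse. Then
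$$\pi=(\Lambda\pi_2\Lambda^{-1})\,\Lambda\,\pi_1 .$$
Use the first round for $\pi_1$, six safe rounds for $\Lambda$, and the eighth round for $\Lambda\pi_2\Lambda^{-1}$. ∎

### A.3 Proofs for Theorem 1

Since $R(n,k)\le2k-1$, we may assume in this subsection that $k$ exceeds a large absolute constant. We use the following theorem of Haxell (2001). If a graph has maximum degree at most $\Delta\ge1$, and its vertices are partitioned into classes of size at least $2\Delta$, then some independent set meets every class.

**Lemma 3.** Let $1\le j\le k/8$ be an integer, and let $F\subseteq\mathbb F_2^k$ be an affine subspace of codimension $2j+11$. Every permutation of $F$ extends to a permutation of $\mathbb F_2^k$ of cost $O\big(k/(j\log(k/j))\big)$.

*Proof.* Put $\beta=\lfloor\log(k/2j)\rfloor$ and $b=j\beta$. Then $\frac12j\log(k/j)\le b\le k/4$, and in particular $b\ge6$. Write points as $(u,z)\in\mathbb F_2^b\times\mathbb F_2^{k-b}$.

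Index $j2^\beta\le k/2$ of the coordinates of $z$ by $[j]\times\mathbb F_2^\beta$. For $d=(d_1,\dots,d_j)\in(\mathbb F_2^\beta)^j=\mathbb F_2^b$, let
$$D(d)=\{(i,d_i):i\in[j]\}.$$
We identify this set of coordinates with its indicator vector, and write $\langle D(d)\rangle$ for the vectors supported on it. Let $\phi:\mathbb F_2^{k-b}\to\mathbb F_2^b$ be the linear map that sends the unit vector $(i,a)$ to $a$ placed in block $i$, and all other unit vectors to zero. Then $\phi(D(d))=d$.

*Choosing a subspace.* For a subspace $Z\subseteq\mathbb F_2^{k-b}$, let $\kappa(d)$ count the pairs $(v,d')$ such that $v\in Z\setminus\{0\}$ is supported on $D(d)\cup D(d')$. If $Z$ is the kernel of a uniformly random linear map to $\mathbb F_2^{2j+8}$, then
$$\mathbb E\,\kappa(d)\le2^b\cdot4^j\cdot2^{-2j-8}=2^{b-8}.$$
Shrinking $Z$ cannot increase $\kappa$. We may therefore fix $Z$ of codimension exactly $2j+8$ such that $\kappa$ has average at most $2^{b-8}$. Call $d$ *good* if $\kappa(d)\le2^{b-6}$. At least three quarters of all $d$ are good.

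Let $U\subseteq\mathbb F_2^b$ be a subspace of codimension 3. After conjugating by an affine bijection, we may assume that $F=U\times Z$.

*Hops.* A *hop* $(u,z,d)$, with $z\in Z$, moves a point as follows:
$$(u,z)\to(u,\,z+D(d))\to(u+d+\phi(z),\,z+D(d))\to(u+d+\phi(z),\,z)\to(u+d,\,z).$$
The second and fourth steps are the shear $(u,z)\mapsto(u+\phi(z),z)$. The first and third are antipodal moves in the *departure* and *arrival* faces
$$\{u\}\times\big(z+\langle D(d)\rangle\big),\qquad \{u+d+\phi(z)\}\times\big(z+\langle D(d)\rangle\big).$$
Say that two hops *collide* if their departure faces meet or their arrival faces meet. By Lemma 2, any family of hops without collisions can be performed together at cost 4.

Two hops with the same $z$ collide only if they have the same start or the same end. Now suppose that $(u',z',d')$ collides with $(u,z,d)$ and $z'\ne z$. Then $(z+z',d')$ is one of the pairs counted by $\kappa(d)$. This pair and the kind of collision determine $u'$. Hence there are at most $2\kappa(d)$ such hops.

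*Permutations that preserve $z$.* Consider a permutation $(u,z)\mapsto(\tilde u,z)$ of $F$. A *route* for $(u,z)$ is a pair of hops through a midpoint $(w,z)$, where $w\in\mathbb F_2^b$ and both $u+w$ and $w+\tilde u$ are good. Each point of $F$ has at least $2^{b-1}$ routes.

Join two routes of different points if their first hops collide or their second hops collide. A route is determined by either of its hops, so it has at most $4\cdot2^{b-6}$ neighbours with a different $z$. A neighbour with the same $z$ must share its midpoint, and there are at most $|U|=2^{b-3}$ of these. The maximum degree is thus at most $2^{b-2}$. Haxell's theorem gives one route for each point, with no collisions. The permutation therefore has an extension of cost at most 8.

*General permutations.* Split a basis of $F$ into $m\le\lceil k/(b-3)\rceil$ blocks of at most $b-3$ vectors. By Lemma 1, any permutation of $F$ is a product of $2m-1$ permutations that each change one block. For each block, some linear bijection of $\mathbb F_2^k$ preserves $F$ and maps the span of that block into $U\times\{0\}$. Conjugation by this map turns the corresponding factor into one that preserves $z$. Each factor thus has an extension of cost $O(1)$, and the total cost is $O(k/b)$. ∎

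**Lemma 4.** Let $\rho\ge44$. Any set $X\subseteq\mathbb F_2^k$ of $n$ points can be mapped into a face of codimension at least $\rho/2$ by a permutation of cost $O\big(k/(\sigma\log(2k/\sigma))\big)$. The face depends only on $n$ and $k$.

*Proof.* Let $a=\min\{k,\lceil\rho+\log k\rceil\}$, and write points as $(u,z)\in\mathbb F_2^a\times\mathbb F_2^{k-a}$. Apply the shear that adds a uniformly random function of $u$ to $z$. The number of points of $X$ that land on a given $z$ is a sum of independent indicators, one for each $u$, with mean $2^{a-\rho}\le2k$. By the Chernoff bound, it reaches $12k$ with probability at most $2^{-12k}$. Some shear therefore leaves fewer than $12k$ points in every fibre of constant $z$.

Suppose first that $\rho\le k^{1/3}$. Permute each fibre so that its points of $X$ are supported on the first $\lceil\log 12k\rceil$ coordinates of $u$. This clears at least $\rho-5\ge\rho/2$ coordinates. By Lemma 1, applied in all fibres at once, it takes $2a-1=O(k^{1/3})$ shears, which is within the stated bound.

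Otherwise, write $u=(u_1,u_2)$, where $u_2$ has $\lceil2\log12k\rceil$ coordinates. In each fibre, consider the values of $u_1$ in turn. Translate the $u_2$-parts of the points with that value so that they avoid all $u_2$-parts already used in the fibre. This is possible because fewer than $(12k)^2$ translations are forbidden. Together these translations form one shear, after which $(u_2,z)$ identifies each point. A further shear clears $u_1$, which has $a-O(\log k)\ge\rho/2$ coordinates. The total cost is 3. ∎

*Proof of Theorem 1.* Suppose that $\rho\ge44$, and put $j=\lfloor\rho/8\rfloor$, so that $2j+11\le\rho/2$. Lemma 4 maps the initial labels into a face $F$ of codimension $2j+11$, and does the same for the target labels. Apply the first of these maps, rearrange $F$ by Lemma 3, and apply the inverse of the second. The bound follows because $j\log(k/j)=\Theta(\sigma\log(2k/\sigma))$.

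For $\rho<44$, we show that every permutation of $\mathbb F_2^k$ costs $O(k/\log k)$. Every permutation is a product of two involutions. Group the transpositions of an involution according to the first 14 coordinates of their two points. There are $O(1)$ groups, and each is supported on an affine subspace of codimension 13. After affine conjugation, it suffices to treat an involution $\tau$ supported on the face $F$ whose first 13 coordinates vanish.

Let $\tau_0$ swap as many pairs of points of $F$ as $\tau$ does, with each pair differing only in the last coordinate. Then $\tau_0$ is a shear, and some permutation of $F$ conjugates $\tau_0$ to $\tau$ on $F$. Extend that permutation to $\Pi$ by Lemma 3 with $j=1$. Since $\Pi$ preserves $F$ and $\tau_0$ fixes every point outside $F$, we have $\tau=\Pi\tau_0\Pi^{-1}$ everywhere. Thus $\tau$ costs $O(k/\log k)$. ∎

### A.4 Proofs for Theorem 2

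Let $\Omega$ be the Boolean cube on the $2k$ variables $\omega_{i,0},\omega_{i,1}$, for $i\in[k]$. For $x,e\in\mathbb F_2^k$, define the *box*
$$B(x,e)=\{\omega\in\Omega:\ \omega_{i,e_i}=x_i\text{ for all }i\}.$$
A box contains $2^k$ of the $4^k$ points of $\Omega$, and it determines $(x,e)$. Two boxes are disjoint exactly when they fix a common variable to opposite values.

Given a round, assign to goal $g$ the box $B(\mathcal T(g),\mathcal T(g)+\mathcal T'(g))$. By Proposition 1(i), the round is safe exactly when these boxes are pairwise disjoint. So $P=P(n,k)$ is the number of sets of $n$ pairwise disjoint boxes.

For boxes $c,c'$ that meet, let $A(c,c')$ be the set of variables fixed by $c$ but not by $c'$, and let $J(c,c')=|A(c,c')|$. Then $|c\cap c'|=2^{k-J(c,c')}$.

Let $(C_1,\dots,C_n)$ be a uniformly random sequence of pairwise disjoint boxes, and put $h_t=H(C_{t+1}\mid C_1,\dots,C_t)$. The sequence is exchangeable, so $2k\ge h_0\ge\dots\ge h_{n-1}$ and $h_t\ge\log(n-t)$. Since $\sum_th_t=\log P+\log n!$,
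$$\log P\le n(\rho+2)+\sum_{t=0}^{n-1}(h_t-k).\tag{1}$$
We also use the following bound. For a random subset $Y$ of a $k$-element set and any $0<q\le1$, comparison with the distribution proportional to $q^{|Y|}$ gives
$$H(Y)\le\mathbb E|Y|\log(1/q)+2kq.\tag{2}$$

Fix $t\le n-2$, and define:

- $\mathcal F=(C_1,\dots,C_t)$, the revealed boxes;
- $\mathcal C=\{C_{t+1},\dots,C_n\}$, the unordered set of remaining boxes;
- $C=C_n$, with conditional law $\mu$ given $\mathcal F$;
- $\omega$, a uniformly random point of $C$;
- $C'$, a fresh sample from the conditional law of $C$ given $(\mathcal F,\omega)$.

Both $C$ and $C'$ contain $\omega$. Write $A=A(C,C')$ and $J=|A|$.

**Lemma 5.**

(i) For $t\le t'<n$, we have $h_{t'}\le k+H(A\mid C_1,\dots,C_{t'},C')$.

(ii) For every nonnegative function $f$,
$$\Big(\mathbb E\sqrt{f(\mathcal C,C,C')}\Big)^2\le\frac{2^k}{n-t}\;\mathbb E\sum_{c'}\mu(c')\sum_{\substack{c\in\mathcal C\\ c\cap c'\ne\emptyset}}2^{-J(c,c')}f(\mathcal C,c,c').$$

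(iii) With $j_t=k+\log(h_t-h_{t+1})$, we have $\mathbb E\,2^{J/2}\le2^{j_t/2}$, and hence $\mathbb EJ\le j_t$.

*Proof.* **(i):** Condition throughout on $C_1,\dots,C_{t'}$. Then $h_{t'}=I(C;\omega)+H(C\mid\omega)$. The first term is $H(\omega)-H(\omega\mid C)\le2k-k$. The second equals $H(C\mid\omega,C')$ by conditional independence. Finally, $\omega$, $C'$ and $A$ determine $C$.

**(ii):** Let $\nu$ be the law of $\omega$ given $\mathcal F$. Given $(\mathcal F,\mathcal C)$, a triple $(c,\omega,c')$ with $c\in\mathcal C$ and $\omega\in c\cap c'$ has probability
$$\frac{2^{-k}}{n-t}\cdot\frac{\mu(c')\,2^{-k}}{\nu(\omega)}.$$
Summing over the $2^{k-J(c,c')}$ choices of $\omega$ shows that the right-hand side of (ii) equals $4^k\,\mathbb E[f\cdot\nu(\omega)]$. Also, $\mathbb E[1/\nu(\omega)]\le|\Omega|=4^k$. Now apply Cauchy–Schwarz.

**(iii):** Let $\theta$ be the probability that two independent samples from $\mu$ meet. Taking $f=2^J$ in (ii) gives $(\mathbb E\,2^{J/2})^2\le2^k\,\mathbb E\theta$. Given the value of $\mathcal F$, the boxes $C_{t+1}$ and $C_{t+2}$ each have law $\mu$ but never meet. Their mutual information is therefore at least $-\log(1-\theta)\ge\theta$. Averaging over $\mathcal F$ gives $\mathbb E\theta\le h_t-h_{t+1}$. The bound on $\mathbb EJ$ follows by Jensen's inequality. ∎

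**Lemma 6.** For every $0<q\le1$,
$$\log P\le n\big[(\rho+\log4k)\log(1/q)+2kq+\rho+2\big].$$

*Proof.* Lemma 5 and (2) give $h_t-k\le j_t\log(1/q)+2kq$ for $t\le n-2$. The $n-1$ differences $h_t-h_{t+1}$ sum to at most $2k$. By concavity, the average of $j_t$ is thus at most $k+\log\frac{2k}{n-1}\le\rho+\log4k$. The last entropy $h_{n-1}$ is at most the average of the others. Substitute in (1). ∎

Lemma 6 is tight when $\sigma\ge\log k$. For denser packings, we show that most variables of $A$ can be read from nearby boxes, and so are cheaper to describe.

**Lemma 7.** Let $k\ge2$, and let $m$ be an integer with $1\le m\le n/8$. Put $\lambda=k-\log m$ and $\eta_t=h_t-\log(n/2)$. Then
$$\eta_{4m}=O\big(\lambda\log k+(\lambda+\log(2+\eta_m))^2\big).$$

*Proof.* Since $\eta_{2m}\ge0$, some $t\in[m,2m)$ has $h_t-h_{t+1}\le\eta_m/m$. Use this $t$ in Lemma 5, and put
$$L=\lceil2j_t\rceil\le2\big(\lambda+\log(2+\eta_m)\big)+1.$$

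*Rare variables.* Fix $\mathcal C$ and a box $c'$. Call $c\in\mathcal C$ *near* if it meets $c'$ and $J(c,c')\le L$. Near boxes are disjoint and each fills at least a $2^{-L}$ fraction of $c'$, so there are at most $2^L$ of them.

For a variable $v$ not fixed by $c'$, let $\deg v$ be the number of near boxes that fix it. For an integer $p\ge1$ and a near box $c$, let $\ell_p(c)$ count the variables of $A(c,c')$ with degree at most $p$. Set $\ell_p(c)=0$ for boxes that are not near.

For each near $c$, enlarge $c\cap c'$ by freeing these $\ell_p(c)$ variables. The enlargement fills a $2^{\ell_p(c)-J(c,c')}$ fraction of $c'$. Any two near boxes fix some variable oppositely, and $c'$ does not fix it, because both boxes meet $c'$. If their enlargements meet, this variable must have degree at most $p$. Each point of the enlargement of $c$ therefore lies in at most
$$1+(p-1)\ell_p(c)\le2p\cdot2^{\ell_p(c)/2}$$
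enlargements. Counting each point with the reciprocal of its multiplicity gives
$$\sum_{c\text{ near}}2^{-J(c,c')}\,2^{\ell_p(c)/2}\le2p .$$
The other boxes that meet $c'$ add at most 1 to this sum, by disjointness.

Apply Lemma 5(ii) with $f=2^{\ell_p/2}$ and $n-t\ge n/2$. This gives $(\mathbb E\,2^{\ell_p(C)/4})^2\le6p\,2^\rho$, where nearness and degrees now refer to $C'$. By Jensen's inequality,
$$\mathbb E\,\ell_p(C)\le2(\rho+\log6p).\tag{3}$$

*Revealing $m$ more boxes.* Let $W$ be the union of $A(c,C')$ over the near boxes $c$ among $C_{t+1},\dots,C_{t+m}$. It is determined by $(C_1,\dots,C_{t+m},C')$, and $|W|\le L2^L$. Let $A_1=A\cap W$ if $C$ is near, and $A_1=\emptyset$ otherwise. Let $A_2=A\setminus A_1$. Given $W$, the set $A_1$ has at most $(1+L2^L)^L\le2^{2L^2}$ possible values.

Given $(\mathcal F,\mathcal C,C,C')$, the $m$ new boxes form a uniformly random $m$-subset of $\mathcal C\setminus\{C\}$. If $C$ is near, a variable $v\in A$ is therefore absent from $W$ with probability at most $(1-m/n)^{\deg v-1}$. This equals $\Pr(p\ge\deg v)$ for an independent geometric variable $p\ge1$ with mean $n/m$. Averaging (3) over $p$ and using concavity,
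$$\mathbb E\big[|A_2|\,\mathbf 1_{J\le L}\big]\le2\big(\rho+\log(6n/m)\big)=2(\lambda+\log6).$$
For the other case, $J\,\mathbf 1_{J>L}\le3\cdot2^{J/2-L/4}$. Its expectation is at most 3, by Lemma 5(iii) and the choice of $L$. Thus $\mathbb E|A_2|=O(\lambda)$.

Apply Lemma 5(i) with $t'=t+m$, and bound the entropy of $A_2$ by (2) with $q=1/k$. We obtain
$$h_{4m}\le h_{t+m}\le k+2L^2+O(\lambda\log k).$$
The claim follows because $k-\log(n/2)=\rho+1\le\lambda$. ∎

*Proof of Theorem 2.* We first prove the upper bound in (i). If $\sigma\ge\log k$, it follows from Lemma 6 with $q=\sigma/k$.

Suppose that $\sigma<\log k$, which implies $k<n$. Let $1\le m\le n/32$. Since $\eta_m\le2k$, Lemma 7 gives $\eta_{4m}=O((\lambda+\log k)^2)$. Applying the lemma again, with $4m$ in place of $m$, gives
$$\eta_{16m}=O\big(\lambda\log k+\lambda^2+(\log\log k)^2\big)=O\big(\lambda(\lambda+\log k)\big).$$
For $32\le t<n$, take $m=\lfloor t/32\rfloor$. Then $h_t-k\le\eta_{16m}$ and $\lambda\le\rho+6+\log(n/t)$. Both $\log(n/t)$ and its square have sum $O(n)$ over these $t$. The terms with $t<32$ contribute at most $32k=O(n)$. Hence (1) gives
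$$\log P=O\big(n\sigma(\sigma+\log k)\big)=O\big(n\sigma\log(2k/\sigma)\big).$$

The remaining claims are immediate for bounded $k$, so assume that $k\ge3$. The number of complete libraries is
$$N=2^k(2^k-1)\cdots(2^k-n+1)\ge(2^k/e)^n,$$
so $\log N-1=\Omega(nk)$.

Fix a complete library. A safe successor is determined by its unordered set of boxes, because each box reveals the old label of its goal. The library thus has at most $P$ safe successors, including itself. It follows that at most $P^t$ libraries lie within $t$ safe rounds of it. This is at most $N/2$ whenever $t\le(\log N-1)/\log P$, which proves (ii).

Finally, $P^{R(n,k)}\ge N$. Theorem 1 then gives the lower bound in (i). ∎

### A.5 Proof of Proposition 3

For a given round, let $\mathcal S$ be the family of sets $S\subseteq[k]$ such that overwriting exactly the slots in $S$ leaves a complete library. Suppose that a random order keeps the library complete with probability at least $1/2$. Then $\mathcal S$ contains at least half of the sets of each size, so $\alpha=|\mathcal S|/2^k\ge1/2$.

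For $\omega\in\Omega$, let $S(\omega)=\{i:\omega_{i,0}\ne\omega_{i,1}\}$. For each $S$, the box of a goal has exactly one point with $S(\omega)=S$. At that point, $(\omega_{i,0})_i$ is the goal's label after $S$ has been overwritten. The boxes of the round are therefore pairwise disjoint inside $\Omega_{\mathcal S}=\{\omega:S(\omega)\in\mathcal S\}$.

Fix $\mathcal S$, and repeat Lemmas 5 and 6 for sequences of boxes that are disjoint inside $\Omega_{\mathcal S}$. Here $\omega$ is drawn from $C\cap\Omega_{\mathcal S}$, and two boxes meet if they share a point of $\Omega_{\mathcal S}$. Each box contains $\alpha2^k$ of the $\alpha4^k$ available points, so Lemma 5(i) is unchanged.

In the proof of Lemma 5(ii), the probability of a triple gains a factor $\alpha^{-2}$, there are still at most $2^{k-J}$ choices of $\omega$, and $\mathbb E[1/\nu(\omega)]\le\alpha4^k$. The bound thus gains a factor $1/\alpha\le2$, and Lemma 5(iii) holds with $j_t+1$ in place of $j_t$. The proof of Lemma 6, with $q=1/k$, now bounds the number of such sets of boxes by $2^{O(n\log^2k)}$.

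There are at most $2^{2^k}\le2^{2n}$ choices of $\mathcal S$. Each library therefore has at most $2^{O(n\log^2k)}$ successors that keep it complete with probability at least $1/2$. A plan that succeeds with probability at least $1/2$ must use such a successor in every round. Comparing with $N$, as in the proof of Theorem 2, gives the result. ∎
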